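# Complexity Analysis of a Kernel-Based Interior-Point Method for $\mathscr P_*(\kappa)$-HLCP Without Exponential Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained complexity proof for the interior-point method of Mokrani, Chalekh and Djeffal for the $\mathscr P_*(\kappa)$-horizontal linear complementarity problem. The proof compares each step with a gradient step and needs neither exponential convexity nor inverse functions. For every kernel parameter $p>0$, from a strictly feasible, well-centered start with $\mu_0=1$, and with the default step divided by $1+2\kappa$, the large-update method takes $O\big((1+2\kappa)(p+1)n^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\big)$ iterations for $\varepsilon\le n/2$. This is the published order for each fixed $\kappa$. The published explicit bound does not contain $\kappa$. We recover it for $\kappa=0$ with a smaller constant, and show that it is false for large $\kappa$.

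**Keywords** Horizontal linear complementarity problem, kernel function, large-update method, descent lemma.

**AMS 2010 subject classifications** 90C33, 90C51

## 1. Introduction

Given real $n\times n$ matrices $M,N$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,w\in\mathbb R^n$ such that

$$-Mz+Nw=q,\qquad zw=0,\qquad (z,w)\ge0. \tag{1.1}$$

It is a $\mathscr P_*(\kappa)$-HLCP, where $\kappa\ge0$, if

$$-Mx+Ny=0\quad\Longrightarrow\quad x^Ty+4\kappa\sum_{i=1}^n\max(x_iy_i,0)\ge0. \tag{1.2}$$

Kojima et al. [6] introduced the class $\mathscr P_*(\kappa)$ in 1991. In 2002, Peng et al. [11] improved the bounds for large-update interior-point methods (IPMs) by using self-regular kernel functions. In 2004, Bai et al. [2] gave the simpler analysis, for *eligible* kernels, that has become standard. It was carried over to $\mathscr P_*(\kappa)$ problems by Wang and Bai [12], El Ghami and Steihaug [5], and Lesaja and Roos [7]. Further kernels are treated in [3, 4]. In 2026, Ma et al. [9] gave a simple analysis of a different, short-step method, and a refined one with square-root dependence on $\kappa$.

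In 2025, Mokrani et al. [10] applied the scheme of [2] to the kernel

$$\psi(x)=(x-1)^2+x\log x+\frac{x^{-p}-1}{p},\qquad p>0. \tag{1.3}$$

Their main result [10, Theorem 4.2] is the iteration bound

$$150\,(p+1)\,\Psi_0^{\nu}\,\frac1\theta\log\frac n\varepsilon,\qquad \nu=\frac{p+2}{2(p+1)}. \tag{1.4}$$

Here $\theta$ is the update parameter, $\Psi_0$ bounds the barrier function after an update, and the initial barrier parameter is implicitly $\mu_0=1$.

For all $p>0$, $\kappa\ge0$ and $\varepsilon\le n/2$, we prove (1.4) with $104(1+2\kappa)$ in place of $150$, using the default step of [10] divided by $1+2\kappa$. For $\kappa=0$ the algorithm is unchanged and the bound is smaller. For general $\kappa$ a correction is unavoidable. The undivided step can leave the positive orthant, and no rule that takes descent steps of size at most one has a bound independent of $\kappa$.

The standard analysis uses exponential convexity, $\psi(\sqrt{ab})\le\frac12(\psi(a)+\psi(b))$, to majorize the barrier along the search direction. It then integrates a differential inequality for the majorant and finds a worst-case step through the inverse of $-\psi'/2$. The update of the barrier parameter is handled by a constrained maximization and the inverse of $\psi$. For these steps and the final count, [10] imports six results from [2] and one from [11].

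Our proof has four short lemmas and imports no such result. After a step, the new scaled point is the geometric mean of two vectors whose arithmetic mean is exactly a gradient step. Taylor's formula handles the gradient step, and one integration handles the gap between the two means (Lemma 3.3). The update is estimated coordinate by coordinate (Lemma 3.2). This also closes a gap in [10]: the kernel (1.3) is not exponentially convex for every $p>0$, so the theory of eligible kernels does not cover the stated range.

Several ingredients are known. Lemma 2.1 is the usual estimate going back to [6], and most of Lemma 3.1 is in [10]. The default step and the cutoff $r$ in Section 4 come from [2, 10]. The concavity argument in Theorem 4.1 is the one behind [11, Proposition 1.3.2]. Bounding the local curvature in terms of the gradient is familiar from gradient descent [8]. A kernel that is exponentially convex only on a half-line was treated in [1], by keeping the iterates in that half-line. Our contribution is the route through Lemmas 3.2 and 3.3, together with the counterexample.

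Section 2 describes the algorithm, Section 3 studies the kernel, and Section 4 proves the bound. Section 5 contains the counterexample, on which the proof does not depend. Section 6 concludes.

Products, quotients and square roots of vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. A pair $(z,w)>0$ with $-Mz+Nw=q$ is called *strictly feasible*.

## 2. Preliminaries

### 2.1. Central path and proximity

The central path consists of the strictly feasible pairs with $zw=\mu e$ for some $\mu>0$. For any strictly feasible pair and any $\mu>0$, put

$$v=\sqrt{\frac{zw}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \delta=\frac12\|\nabla\Psi(v)\|.$$

Both $\Psi(v)$ and $\delta$ vanish exactly when $zw=\mu e$.

### 2.2. The search directions

The direction $(\Delta z,\Delta w)$ is defined by

$$-M\Delta z+N\Delta w=0,\qquad w\Delta z+z\Delta w=-\mu v\nabla\Psi(v). \tag{2.1}$$

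With $d_z=v\Delta z/z$ and $d_w=v\Delta w/w$, the second equation reads

$$d_z+d_w=-\nabla\Psi(v). \tag{2.2}$$

A step $(z_+,w_+)=(z,w)+\alpha(\Delta z,\Delta w)$ preserves the linear equation in (1.1), and

$$z_+=\frac zv(v+\alpha d_z),\qquad w_+=\frac wv(v+\alpha d_w),\qquad v_+^2=(v+\alpha d_z)(v+\alpha d_w). \tag{2.3}$$

**Lemma 2.1.** *Under (1.2), the system (2.1) has a unique solution, and*

$$\|d_z\|^2+\|d_w\|^2\le4(1+2\kappa)\delta^2. \tag{2.4}$$

*Proof.* A solution of the homogeneous system has $\Delta z_i\Delta w_i=-(w_i/z_i)(\Delta z_i)^2\le0$ for all $i$. Then (1.2) forces $\Delta z=0$, and hence $\Delta w=0$. So the square system (2.1) is nonsingular.

Since $d_zd_w=\Delta z\Delta w/\mu$, condition (1.2) and the inequality $4ab\le(a+b)^2$ give

$$-d_z^Td_w\le\kappa\|d_z+d_w\|^2=4\kappa\delta^2.$$

The left side of (2.4) equals $4\delta^2-2d_z^Td_w$, and the claim follows. □

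### 2.3. The generic algorithm

> **Input:** $\tau\ge1$; $0<\theta<1$; a strictly feasible $(z_0,w_0)$; $\mu_0>0$; $0<\varepsilon<n\mu_0$.
>
> Set $(z,w,\mu)=(z_0,w_0,\mu_0)$.
>
> **While** $n\mu\ge\varepsilon$ (outer iteration):
>
> 1. Replace $\mu$ by $(1-\theta)\mu$ and recompute $v$.
> 2. **While** $\Psi(v)>\tau$ (inner iteration): solve (2.1), choose $\alpha\in(0,1]$, and replace $(z,w,v)$ by $(z_+,w_+,v_+)$.

As in [10], we count the total number of inner iterations. We call the start *well-centered* if $\Psi\big(\sqrt{z_0w_0/\mu_0}\big)\le\tau$.

## 3. Properties of the parametric kernel function

From (1.3),

$$\psi'(x)=2x-1+\log x-x^{-p-1},\qquad \psi''(x)=2+\frac1x+(p+1)x^{-p-2}. \tag{3.1}$$

Thus $\psi(1)=\psi'(1)=0$ and $\psi''>2$. In particular, $\psi$ decreases on $(0,1]$.

**Lemma 3.1.** *We have*

$$(x-1)^2\le\psi(x)\le\tfrac14\psi'(x)^2\qquad(x>0), \tag{3.2}$$

$$\psi(x)\le\tfrac{p+4}2(x-1)^2\quad\text{and}\quad\psi(x)\le2x^2\qquad(x\ge1). \tag{3.3}$$

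*Proof.* Taylor's formula at $1$ gives the left side of (3.2). Taylor's formula at $x$ gives the right side:

$$0=\psi(1)\ge\psi(x)+\psi'(x)(1-x)+(1-x)^2\ge\psi(x)-\tfrac14\psi'(x)^2.$$

On $[1,\infty)$ we have $\psi''\le p+4$, and the three terms of (1.3) are at most $x^2$, $x^2$ and $0$. These two facts give (3.3). □

The next lemma bounds the effect of updating $\mu$.

**Lemma 3.2.** *If $\Psi(v)\le\tau$, then*

$$\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\overline\Psi:=\frac1{1-\theta}\min\Big\{\frac{p+4}2\big(\sqrt\tau+\theta\sqrt n\big)^2,\ 2\big(\sqrt\tau+\sqrt n\big)^2\Big\}. \tag{3.4}$$

*Proof.* Put $\beta=1/\sqrt{1-\theta}$ and $s_i=\sqrt{\psi(v_i)}$. By (3.2), $\beta v_i\le\beta(s_i+1)$. Since $\beta-1\le\beta\theta$, also $\beta v_i-1\le\beta(s_i+\theta)$. Let $(c,\eta)$ be either $(\frac{p+4}2,\theta)$ or $(2,1)$. Then

$$\psi(\beta v_i)\le c\beta^2(s_i+\eta)^2.$$

Indeed, this follows from (3.3) if $\beta v_i\ge1$, and from $\psi(\beta v_i)\le\psi(v_i)=s_i^2$ otherwise. Sum over $i$ and use $\|s+\eta e\|\le\sqrt\tau+\eta\sqrt n$. □

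The following inequality takes the place of exponential convexity and of the analysis of the majorant.

**Lemma 3.3.** *Let $0<r\le1$ and $L=2+(p+2)r^{-p-2}$. Then $\psi''\le L$ on $[r,\infty)$. Moreover, if $x$, $x+a$ and $x+b$ are all at least $r$, then*

$$\psi\Big(\sqrt{(x+a)(x+b)}\Big)\le\psi(x)+\psi'(x)\frac{a+b}2+\frac L4(a^2+b^2). \tag{3.5}$$

*Proof.* Let $t\ge r$. From (3.1) we get $\psi''(t)\le L$ and, since $1-\log t\le1/t$,

$$-\psi'(t)\le t^{-1}+t^{-p-1}\le2r^{-p-2}\,t\le Lt.$$

Let $A$ and $G$ be the arithmetic and geometric means of $x+a$ and $x+b$. Then $r\le G\le A$ and $A^2-G^2=(a-b)^2/4$, so

$$\psi(G)-\psi(A)\le\int_G^A Lt\,dt=\frac L8(a-b)^2.$$

Since $A-x=(a+b)/2$, Taylor's formula gives

$$\psi(A)-\psi(x)\le\psi'(x)\frac{a+b}2+\frac L8(a+b)^2.$$

The sum of these two inequalities is (3.5). □

## 4. Analysis of the algorithm for $\mathscr P_*(\kappa)$-HLCP

Recall that $\nu=\frac{p+2}{2(p+1)}\in(\frac12,1)$. We use Lemma 3.3 with $r=(1+4\delta)^{-1/(p+1)}$. The corresponding constant and our default step are

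$$L=2+(p+2)(1+4\delta)^{2\nu},\qquad \alpha^*=\frac1{(1+2\kappa)L}. \tag{4.1}$$

The default step of [10, (4.9)] is $1/L$.

**Lemma 4.1.** *If $\delta>0$, the step $\alpha=\alpha^*$ gives a strictly feasible pair, and*

$$\Psi(v_+)\le\Psi(v)-\alpha^*\delta^2. \tag{4.2}$$

*Proof.* By (3.1), $\psi'(r)\le1-r^{-p-1}=-4\delta$, whereas $\psi'(v_i)\ge-2\delta$. As $\psi'$ increases, $v_i>r$, and

$$2\delta\le\psi'(v_i)-\psi'(r)\le L(v_i-r).$$

Thus $v_i\ge r+2\delta/L$. By (2.4), each entry of $\alpha^*d_z$ and $\alpha^*d_w$ has absolute value at most $2\delta/L$. Hence all entries of $v+\alpha^*d_z$ and $v+\alpha^*d_w$ are at least $r$, and $(z_+,w_+)>0$ by (2.3).

Apply (3.5) in each coordinate and sum. By (2.2) and (2.4),

$$\Psi(v_+)-\Psi(v)\le-2\alpha^*\delta^2+(1+2\kappa)L(\alpha^*)^2\delta^2=-\alpha^*\delta^2.\qquad\square$$

**Theorem 4.1.** *Let $p>0$ and assume (1.2). Suppose that each inner iteration uses $\alpha^*$, or any other step that keeps $(z,w)>0$ and satisfies (4.2). Let $\Psi_0$ bound the values of $\Psi$ immediately after the updates of $\mu$. For a well-centered start one may take $\Psi_0=\overline\Psi$. Then the algorithm stops after at most*

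$$52(1+2\kappa)(p+1)\,\Psi_0^{\frac{p+2}{2(p+1)}}\left\lceil\frac1\theta\log\frac{n\mu_0}\varepsilon\right\rceil \tag{4.3}$$

*inner iterations. Its output is strictly feasible and satisfies $z^Tw<\big(1+\sqrt{\tau/n}\big)^2\varepsilon$.*

*Proof.* In an inner iteration, (3.2) gives $\delta^2\ge\Psi(v)>\tau\ge1$. Therefore

$$L\le2+(p+2)(5\delta)^{2\nu}\le26(p+2)\delta^{2\nu}.$$

By (4.2),

$$\Psi(v)-\Psi(v_+)\ge\frac{\delta^{2(1-\nu)}}{26(1+2\kappa)(p+2)}\ge\frac{\Psi(v)^{1-\nu}}{26(1+2\kappa)(p+2)}.$$

Concavity of $t\mapsto t^\nu$ now yields

$$\Psi(v)^\nu-\Psi(v_+)^\nu\ge\nu\,\Psi(v)^{\nu-1}\big(\Psi(v)-\Psi(v_+)\big)\ge\frac1{52(1+2\kappa)(p+1)}.$$

Since $\Psi\ge0$, an outer iteration contains at most $52(1+2\kappa)(p+1)\Psi_0^\nu$ inner iterations. It ends with $\Psi\le\tau$, so Lemma 3.2 justifies the choice $\Psi_0=\overline\Psi$ for a well-centered start.

After $k\ge1$ outer iterations, $n\mu=n\mu_0(1-\theta)^k<n\mu_0\exp(-k\theta)$. Hence there are at most $\lceil\theta^{-1}\log(n\mu_0/\varepsilon)\rceil$ of them, which proves (4.3).

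At termination, $n\mu<\varepsilon$, and $\|v-e\|^2\le\tau$ by (3.2). Thus

$$z^Tw=\mu\|v\|^2<\frac\varepsilon n\big(\sqrt n+\sqrt\tau\big)^2.\qquad\square$$

**Corollary 4.1.** *If in addition $\mu_0=1$ and $\varepsilon\le n/2$, the number of inner iterations is at most*

$$104(1+2\kappa)(p+1)\,\Psi_0^\nu\,\frac1\theta\log\frac n\varepsilon.$$

*In particular, for $\kappa=0$ the bound (1.4) holds with the default step of [10].*

*Proof.* The number $t=\theta^{-1}\log(n/\varepsilon)$ exceeds $\frac12$, so $\lceil t\rceil\le2t$. □

The restriction on $\varepsilon$ only removes the ceiling. Some such restriction is needed, because (1.4) tends to zero as $\varepsilon\uparrow n$.

For fixed $\theta$ and $\tau=O(n)$, the second term in (3.4) gives $\overline\Psi=O(n)$. For $\theta=\Theta(1/\sqrt n)$ bounded away from $1$ and $\tau=O(1)$, the first gives $\overline\Psi=O(p+1)$. Table 1 lists the resulting bounds, whose implied constants are independent of $p$ and $\kappa$.

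| Method | Iteration bound |
|---|---|
| Small-update | $O\big((1+2\kappa)(p+1)^{1+\nu}\sqrt n\,\log\frac n\varepsilon\big)$ |
| Large-update | $O\big((1+2\kappa)(p+1)\,n^{\nu}\log\frac n\varepsilon\big)$ |

Table 1. Bounds for a well-centered start with $\mu_0=1$ and $\varepsilon\le n/2$.

The small-update bound in [10] has $p^\nu$ in place of $(p+1)^\nu$. The two have the same order for each fixed $p>0$, and uniformly for $p\ge1$. For $n\ge8$ and $p=\frac12\log n-1$, we have $n^\nu=\exp(1)\sqrt n$, and the large-update bound becomes $O\big((1+2\kappa)\sqrt n\log n\log\frac n\varepsilon\big)$.

**Remark 4.1.** Minimizing $\Psi(v_+)$ over the strictly feasible steps in $(0,1]$ gives a step that satisfies (4.2). With this rule, the bounds hold without knowledge of $\kappa$.

**Remark 4.2.** Exponential convexity is equivalent to nonnegativity of

$$x\psi''(x)+\psi'(x)=4x+\log x+px^{-p-1}.$$

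At $p=x=0.1$ this equals $0.4-\log10+10^{0.1}<-0.6$, contrary to [10, (3.6)]. The proof above is unaffected.

## 5. An example on the dependence on $\kappa$

Fix $p>0$, $\theta\in(0,1)$, $\tau\ge1$ and $0<\varepsilon\le\frac12(1+\sqrt\tau)^{-2}$.

**Example 5.1.** For $\kappa\ge1$, let $n=2$ and

$$M=\begin{pmatrix}1&0\\-4\sqrt\kappa&1\end{pmatrix},\qquad N=I,\qquad q=\begin{pmatrix}0\\4\sqrt\kappa\end{pmatrix},\qquad z_0=w_0=e,\qquad\mu_0=1.$$

If $y=Mx$, then $x_1y_1=x_1^2$ and $x_2y_2=x_2^2-4\sqrt\kappa\,x_1x_2\ge-4\kappa x_1^2$, so (1.2) holds. The linear constraints are

$$w_1=z_1,\qquad w_2=z_2+4\sqrt\kappa\,(1-z_1), \tag{5.1}$$

and the start lies on the central path.

**Proposition 5.1.** *In Example 5.1 the following hold.*

*(i) Every terminating run whose steps $\alpha\in(0,1]$ keep $(z,w)>0$ and do not increase $\Psi$ has at least $c\log(4\kappa)$ inner iterations, where $c>0$ depends only on $p,\theta,\tau$.*

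*(ii) For large $\kappa$, the step $1/L$ leaves the nonnegative orthant in the first inner iteration.*

*Proof.* (i) At termination, (5.1) and (3.2) give

$$z_1=\sqrt\mu\,v_1<\sqrt{\varepsilon/2}\,(1+\sqrt\tau)\le\tfrac12, \tag{5.2}$$

and hence $w_2>2\sqrt\kappa$.

By Lemma 3.2, $v_2$ stays in $S=\{x>0:\psi(x)\le\overline\Psi\}$. This is a compact subset of $(0,\infty)$ that does not depend on $\kappa$. By (2.2) and (2.3), each inner iteration satisfies

$$\frac{(w_+)_2}{w_2}<\frac{(z_+)_2}{z_2}+\frac{(w_+)_2}{w_2}=2-\alpha\frac{\psi'(v_2)}{v_2}\le C:=2+\max_{x\in S}\frac{|\psi'(x)|}x.$$

Initially $w_2=1$, so a run with $T$ inner iterations has $C^T>2\sqrt\kappa$. Take $c=1/(2\log C)$.

(ii) By (5.2), the algorithm cannot stop at $z=w=e$, so a first inner iteration occurs. At that moment $v=te$, where $t>1$ and $L$ do not depend on $\kappa$. The equations $d_w=Md_z$ and (2.2) give

$$(d_z)_1=-\tfrac12\psi'(t),\qquad (d_z)_2=-\big(\tfrac12+\sqrt\kappa\big)\psi'(t).$$

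Since $\psi'(t)>0$, the new coordinate $(z_+)_2=1+(d_z)_2/(tL)$ is negative for large $\kappa$. □

For the runs in (i) one may take $\Psi_0=\overline\Psi$, so the quantity (1.4) is independent of $\kappa$, while the number of iterations tends to infinity with $\kappa$. Hence (1.4) cannot hold for all $\kappa$.

## 6. Conclusions and further research

The complexity bound for the kernel (1.3), corrected by the factor $1+2\kappa$, follows for all $p>0$ from Taylor's formula and a comparison of two means. Inequality (3.5) uses only the bounds $\psi''(t)\le L$ and $-\psi'(t)\le Lt$ for $t\ge r$, so it is available for other kernels that are not exponentially convex. Our upper bound is linear in $\kappa$ and our lower bound is logarithmic. The true dependence on $\kappa$ under exact line search is not determined here.

## References

1. Y.Q. Bai, M. El Ghami, C. Roos: A new efficient large-update primal-dual interior-point method based on a finite barrier. SIAM J. Optim. 13, 766–782, 2003.
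2. Y.Q. Bai, M. El Ghami, C. Roos: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim. 15, 101–128, 2004.
3. M. Bouafia, A. Yassine: An efficient multi parametric kernel function for large and small-update methods interior point algorithm for $P_*(\kappa)$-horizontal linear complementarity problem. RAIRO Oper. Res. 57, 1599–1616, 2023.
4. Zs. Darvay, M. E.-Nagy, G. Lesaja, P.R. Rigó, A. Varga: Comprehensive analysis of kernel-based interior-point methods for $P_*(\kappa)$-LCP. Preprint.
5. M. El Ghami, T. Steihaug: Kernel-function based primal-dual algorithms for $P_*(\kappa)$ linear complementarity problems. RAIRO Oper. Res. 44, 185–205, 2010.
6. M. Kojima, N. Megiddo, T. Noma, A. Yoshise: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538, Springer, 1991.
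7. G. Lesaja, C. Roos: Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems. SIAM J. Optim. 20, 3014–3039, 2010.
8. H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie: Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264, 2023.
9. H. Ma, L.A. Végh, A. Vladu: Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.
10. I. Mokrani, R. Chalekh, E.A. Djeffal: Complexity analysis of large-update interior-point methods for $\mathscr P_*(\kappa)$-HLCP based on a new parametric kernel function. Stat. Optim. Inf. Comput. 14, 193–206, 2025.
11. J. Peng, C. Roos, T. Terlaky: Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms. Princeton University Press, 2002.
12. G.Q. Wang, Y.Q. Bai: Polynomial interior-point algorithms for $P_*(\kappa)$ horizontal linear complementarity problem. J. Comput. Appl. Math. 233, 248–263, 2009.
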